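\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\begin{document}
\title{Labeling with Few Regions of Arbitrary Shape: A Dichotomy for Swap-Regular Pairwise Energies on Planar Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tiered labeling minimizes non-submodular pairwise energies exactly, but only over labelings whose regions have simple shapes. We determine when the restriction on shape can be replaced by a bound on the number of regions. We consider planar graphs, arbitrary unary terms, and pairwise terms that are submodular on each pair of labels. These include all non-negative tables with zero diagonal. The task is to find a labeling at least as good as every labeling that has at most $k$ regions and whose touching labels are adjacent in a fixed connected graph $H$. The output may have more regions.

If $H$ is a path, a cycle or the claw $K_{1,3}$, the task reduces to $n^{O(k)}$ minimum cuts, where $n$ is the number of pixels. With three labels it is enough to bound the number of triple junctions. For every other connected $H$ the task is NP-hard with $k=5$, even for the Potts model with unit weights on a grid. When any two labels may touch, three regions are tractable and four are NP-hard.
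\end{abstract}

\begin{IEEEkeywords}
Energy minimization, Markov random fields, tiered labeling, graph cuts, planar graphs
\end{IEEEkeywords}

\section{Introduction}

Segmentation, stereo and scene layout are commonly posed as the minimization of a pairwise energy
\begin{equation}\label{eq:E}
E(f)=\sum_{p\in P}D_p(f_p)+\sum_{pq\in N}V_{pq}(f_p,f_q)
\end{equation}
over labelings $f:P\to L$ of the pixels.

Most exact methods restrict the energy. Graph cuts handle submodular terms on two labels \cite{KZ} or on an ordered label set \cite{Ish,SF}. They also handle containment and exclusion constraints without frustrated cycles \cite{DB}, a condition that fails for three mutually exclusive objects. With three unordered labels and unrestricted tables, even approximation is intractable on planar graphs \cite{LSH}.

One can instead restrict the solution. Felzenszwalb and Veksler \cite{FV} minimize arbitrary pairwise energies over \emph{tiered} labelings, in which each column has at most two breakpoints. Vineet, Warrell and Torr \cite{VWT} use this method as a move, in the manner of $\alpha$-expansion \cite{BVZ}. For non-negative energies whose pairwise terms vanish exactly on equal labels, they compare their local minima with the best labeling whose regions meet every column in an interval. They obtain the factor $2\kappa$, where $\kappa$ is the largest ratio of two nonzero costs on an edge. They also show that non-convex regions can trap their algorithm, and they suggest that this happens only when many such regions are closely connected.

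This raises a question that does not depend on the algorithm. \emph{Are few regions enough for exact optimization, whatever their shapes?} As in \cite{VWT}, we restrict only the labelings that the output must compete with. Forcing the output itself to be connected is NP-hard already for two labels \cite{VKR}. An algorithm for our task returns a global minimum whenever some global minimum has few regions.

We answer the question for pairwise terms that are submodular on each pair of labels, a class which contains the one analyzed in \cite{VWT}. The answer depends on the graph $H$ of permitted contacts between labels.
\begin{itemize}
\item Paths and cycles are tractable (Theorem 1). With three labels, $n^{O(j)}$ minimum cuts match or beat every labeling with at most $j$ triple junctions, however many regions it has.
\item The claw $K_{1,3}$, which models three mutually exclusive object classes on a background, is tractable for any fixed number of regions (Theorem 2).
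\item Every other connected graph is NP-hard (Theorem 3). In particular, the unit-weight Potts model on a grid stays NP-hard when some minimizer is promised to have only four regions.
\end{itemize}

The closest exact results known to us either have no unary terms or restrict the instance. The first kind includes planar multiway cut with a fixed number of terminals \cite{Dahl} and the recent algorithm for a fixed number of disjoint paths of minimum total length \cite{ZX}. The second includes the recent algorithm for independent sets in embedded graphs with few odd faces \cite{FKM}. Our instances may be frustrated everywhere. Contact graphs were classified in \cite{GHRY} for unary costs on general graphs, with no bound on the number of regions. There the claw and the cycles of length at least four are NP-hard.

Several of our tools are borrowed. The path case is a special case of \cite{SF}. Lifting to a covering space is used for soap films \cite{Bra,ABP} and underlies phase unwrapping \cite{BV}. Enumerating topological classes and solving each separately follows Schrijver \cite{Sch}. Cutting along shortest paths at Voronoi vertices is related to \cite{MP}. The hardness proof ends with Barahona's reduction \cite{Bar}. Its new ingredient is a negation gadget that leaves the topology of the labeling unchanged.

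Sec.~\ref{sec:def} fixes notation and Sec.~\ref{sec:move} describes the basic move. Sec.~\ref{sec:opt} proves the positive results, Sec.~\ref{sec:hard} proves hardness, and Sec.~\ref{sec:disc} discusses limitations.

\subsection{Regions, Junctions and Contacts}\label{sec:def}

Let $G=(P,N)$ be a simple connected plane graph with $n\ge3$ pixels, and let all costs be rational. We call $E$ \emph{swap-regular} if
\begin{equation}\label{eq:reg}
V_{pq}(a,a)+V_{pq}(b,b)\le V_{pq}(a,b)+V_{pq}(b,a)
\end{equation}
for all $pq\in N$ and $a,b\in L$. This is the condition under which a graph cut solves an $\alpha\beta$-swap. It requires neither symmetry nor the triangle inequality, and the tables may vary from edge to edge.

A \emph{region} of a labeling is a maximal connected set of pixels with one label. A \emph{junction} is a face of $G$ with at least three labels on its boundary.

A labeling with $k$ regions has at most $2k$ junctions. To see this, contract each region, put a node in each of the $j$ junctions, and join it to three distinct regions. The result is a simple bipartite planar graph, so $3j\le2(j+k)$.

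Given a graph $H$ on $L$, an \emph{$H$-labeling} is one in which neighboring pixels have labels that are equal or adjacent in $H$. Such a labeling uses only one component of $H$, so we take $H$ to be connected.

\section{Winding moves}\label{sec:move}

Fix $r\ge3$ and a map $\lambda:\mathbb Z_r\to L$, which need not be injective. Call $c:P\to\mathbb Z_r$ \emph{cyclic} if each oriented edge $pq$ has a step $s_{pq}\in\{-1,0,1\}$ with $c_q\equiv c_p+s_{pq}$. The steps along the boundary walk of a face $F$, taken with $F$ on the left, sum to $r\,\omega(F)$ for an integer $\omega(F)$. We call $\omega$ the \emph{winding vector} of $c$. Its entries sum to zero.

A \emph{winding move} minimizes $E(\lambda\circ c)$ over all cyclic maps with a prescribed winding vector.

\medskip\noindent\textbf{Lemma 1.} \textit{For a swap-regular energy, one minimum cut in a graph with $O(n(n+r))$ nodes computes a winding move or shows that no cyclic map has the prescribed vector.}

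\textit{Proof:} Fix a spanning tree of $G$. Choose integers $\tau_{pq}=-\tau_{qp}$ that vanish on the tree and sum to $\omega(F)$ around each face $F$. The remaining edges form a spanning tree of the dual graph, so these equations can be solved from its leaves inward. The last equation holds because $\sum_F\omega(F)=0$.

Consider integer heights $h_p\in[-n,n+r]$ with
\begin{equation}\label{eq:band}
|h_q-h_p+r\tau_{pq}|\le1\qquad(pq\in N).
\end{equation}
Reducing such an $h$ modulo $r$ gives a cyclic map with winding vector $\omega$.

Conversely, let $c$ have winding vector $\omega$. Then $s-r\tau$ sums to zero around every face, and hence around every cycle. So $s_{pq}-r\tau_{pq}=h_q-h_p$ for some integer function $h$. Normalize $h$ so that at one pixel it lies in $[0,r)$ and is congruent to $c$. Then $h\equiv c$ everywhere. It lies in the stated range because it changes by at most one along each tree edge. It therefore suffices to minimize over heights satisfying \eqref{eq:band}.

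Fix an edge $pq$. Put $t=r\tau_{pq}$ and $W(i,i')=V_{pq}(\lambda(i),\lambda(i'))$, reading the arguments modulo $r$. The edge costs $W(h_p,h_q+t)$. Define $A$ and $B$ recursively by $A(0)=0$ and
\begin{align*}
A(i)+B(i)&=W(i,i),\\
A(i+1)+B(i)&=W(i+1,i).
\end{align*}
For $|i-i'|\le1$ we then have
\[
W(i,i')=A(i)+B(i')+\gamma_i\,[i'=i+1],
\]
where
\[
\gamma_i=W(i,i{+}1)+W(i{+}1,i)-W(i,i)-W(i{+}1,i{+}1).
\]
By \eqref{eq:reg}, $\gamma_i\ge0$.

Now use the layered graph of \cite{Ish}. Node $(p,i)$ lies on the source side exactly when $h_p\ge i$. It is identified with the source if $i\le-n$ and with the sink if $i>n+r$. Infinite arcs $(p,i+1)\to(p,i)$ make this encoding consistent. The infinite arcs
\[
(p,i+1)\to(q,i-t),\qquad(q,i+1-t)\to(p,i)
\]
enforce \eqref{eq:band}. Under \eqref{eq:band}, the arc $(q,i+1-t)\to(p,i+1)$ is cut exactly when $h_p=i$ and $h_q+t=i+1$. Give it capacity $\gamma_i$.

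Every remaining term depends on one height. Such a term is affine in the indicators $[h_p\ge i]$, so terminal arcs represent it up to a constant. $\square$

\medskip
Our algorithm tries every sparse winding vector.

\medskip\noindent\textbf{Algorithm 1.} \emph{Input:} $G$, $E$, $\lambda$ and an integer $j$.
\begin{enumerate}
\item List all integer vectors on the faces with sum zero, entries in $[-2n,2n]$ and at most $j$ nonzero entries.
\item Compute the winding move for each vector.
\item Return the labeling of lowest energy found.
\end{enumerate}

There are at most $2n$ faces, and each boundary walk has length at most $6n$. The algorithm thus uses $n^{O(j)}$ cuts, and it minimizes $E(\lambda\circ c)$ over all cyclic maps with at most $j$ faces of nonzero winding.

\section{Algorithm properties and analysis}

\subsection{Optimality}\label{sec:opt}

\noindent\textbf{Theorem 1.} \textit{Let $E$ be a swap-regular energy on a plane graph and let $H$ be a cycle. With $n^{O(j)}$ minimum cuts one can find an $H$-labeling $\hat f$ such that $E(\hat f)\le E(g)$ for every $H$-labeling $g$ with at most $j$ junctions. If $H$ is a path, one cut finds an optimal $H$-labeling.}

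\textit{Proof:} Let $\lambda$ list the labels around the cycle. Then $H$-labelings are exactly the cyclic maps. A face of nonzero winding carries all $r\ge3$ labels, so it is a junction. Algorithm 1 gives the claim. For a path, use the cut graph of Lemma 1 with $\tau=0$ and with heights indexing the vertices of the path. $\square$

\medskip
Taking $j=2k$ covers all $H$-labelings with at most $k$ regions. With three labels and $H$ a triangle, every labeling is an $H$-labeling.

The theorem also gives moves for larger label sets. Suppose that each pixel may keep its label, take $\alpha$ or take $\beta$. For metric pairwise terms this three-way problem is swap-regular, by the triangle inequality. So we can match or beat every such double expansion whose pattern of choices has at most $j$ junctions.

We turn to the claw, with center $b$ and leaves $a_0,a_1,a_2$. Call a pixel \emph{background} if it has label $b$, and an \emph{object} pixel otherwise. We shall use $r=6$ and
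\begin{equation}\label{eq:six}
\lambda=(a_0,b,a_1,b,a_2,b).
\end{equation}
For this we must cut the background into parts that each touch at most two object labels.

Extend $G$ to a triangulation $G^+$. Give its edges distinct powers of two as lengths, so that distinct paths have distinct lengths. A \emph{slit} is the vertex set of a shortest path of $G^+$ with its last vertex removed. There are at most $n^2$ slits, and they do not depend on any labeling.

\medskip\noindent\textbf{Lemma 2.} \textit{For a labeling with at most $k$ object regions, there is a set $Z$ of background pixels which is a union of at most $12k$ slits, such that each component of the background minus $Z$ is adjacent to at most two object regions.}

\textit{Proof:} We may assume that there is an object region. For a background pixel $p$, let $\pi(p)$ be the shortest path in $G^+$ from $p$ to the set of object pixels. Only its last vertex is an object pixel. These paths, together with a spanning tree of each object region, form a spanning forest $\Phi$ with one tree per object region. Add fewer than $k$ edges to obtain a spanning tree $T$. The edges outside $T$ define a dual tree $T^*$ on the triangles.

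Mark the triangles on both sides of each added edge. Root $T^*$ and close the marked set under lowest common ancestors. At most $4k$ triangles are now marked. Call the components of the unmarked part of $T^*$ \emph{pieces}. Each piece is joined to marked triangles by at most two edges of $T^*$. Let $Z$ consist of the background pixels on $\pi(p)$, over all background corners $p$ of marked triangles.

The triangles of a piece glue to a polygon, whose boundary is a closed walk through all their vertices. This walk uses no added edge and at most two edges outside $T$. Hence the vertices of a piece lie in at most two trees of $\Phi$.

Let $p\notin Z$ be a background pixel. Let $\Phi_p$ be the subtree formed by the background pixels $q$ with $p\in\pi(q)$. It contains no corner of a marked triangle. So the only edge of $T$ leaving it is the first edge of $\pi(p)$. A closed curve running closely around $\Phi_p$ therefore meets only unmarked triangles and crosses $T$ once. It follows that all triangles at $p$ lie in one piece.

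Adjacent pixels share a triangle. Thus a component of the background minus $Z$, together with its neighbors, lies within the vertices of one piece. $\square$

\medskip\noindent\textbf{Theorem 2.} \textit{Let $E$ be a swap-regular energy on a plane graph and let $H$ be the claw. With $n^{O(k)}$ minimum cuts one can find an $H$-labeling $\hat f$ such that $E(\hat f)\le E(g)$ for every $H$-labeling $g$ with at most $k$ regions.}

\textit{Proof:} Try every union $Z$ of at most $12k$ slits. Fix $Z$ to $b$ and absorb its incident edges into unary terms. Run Algorithm 1 on each component of $G-Z$, with \eqref{eq:six} and $j=14k$. Every result is an $H$-labeling. Return the best one.

Given $g$, consider the set $Z$ from Lemma 2. Define $c$ on $G-Z$ as follows. Pixels labeled $a_i$ receive $2i$. Each background component touches no object labels other than $a_i$ and $a_{i+1}$, for some $i$ modulo $3$, and it receives $2i+1$. Then $c$ is cyclic and $\lambda\circ c=g$ outside $Z$.

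Let $Q$ be a component of $G-Z$. Since $G$ is connected, a face of $Q$ either is a face of $G$ or contains a pixel of $Z$. Each slit lies within one face of $Q$, so at most $12k$ faces are of the second kind. A face of the first kind with nonzero winding is a junction of $g$, and there are at most $2k$ junctions. Algorithm 1 therefore does at least as well as $c$ on every component. $\square$

\subsection{Complexity}\label{sec:hard}

Three contact graphs account for all remaining cases:
\begin{itemize}
\item the \emph{paw}, a triangle $a_0a_1a_2$ with an extra edge $a_0d$;
\item the \emph{chair}, the claw above with an extra edge $a_0d$;
\item the \emph{star} $K_{1,4}$, the claw above with an extra edge $bd$.
\end{itemize}

\medskip\noindent\textbf{Theorem 3.} \textit{Let $H$ be the paw, the chair or $K_{1,4}$. Minimizing \eqref{eq:E} is NP-hard on rectangular 4-connected grids with $V_{pq}(l,l')=[l\ne l']$ and unary costs in $\{0,\frac12,1,\dots,11\}$. This holds under the promise that some minimizer is an $H$-labeling with exactly one region per label.}

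\medskip
We use two published facts. Maximum independent set is NP-hard on connected cubic planar graphs \cite{Moh}. A connected plane graph of maximum degree four has an orthogonal grid drawing of polynomial area with the same embedding, computable in polynomial time \cite{Tam}.

We also use two identities. Let $X$ be a cubic graph with $\mu$ edges and independence number $\iota(X)$. Let $x$ be the indicator of a vertex set $S$ that spans $e(S)$ edges. Then
\begin{equation}\label{eq:mis}
\sum_{st\in X}[x_s=x_t]+2\sum_s x_s=\mu-|S|+2e(S).
\end{equation}
Since $S$ contains an independent set of size at least $|S|-e(S)$, the minimum of \eqref{eq:mis} is $\mu-\iota(X)$, as in \cite{Bar}.

Next, suppose that pixel $p$ chooses between distinct labels $u_p$ and $v_p$, recorded by a state $\xi_p=0$ or $1$. Let $q$ be a neighbor of the same kind with $u_p=u_q$, and put $\theta=[v_p\ne v_q]$. Then
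\begin{equation}\label{eq:couple}
[f_p\ne f_q]=\tfrac\theta2(\xi_p+\xi_q)+\bigl(1-\tfrac\theta2\bigr)|\xi_p-\xi_q|.
\end{equation}
The case $v_p=v_q$ is symmetric. Once unary costs cancel the linear part, such an edge favors equal states.

Along a path carrying the pairs $(a_0,a_1)$, $(a_2,a_1)$, $(a_2,a_0)$, $(a_1,a_0)$, the two labels exchange roles. With \eqref{eq:mis}, this negation makes the planar three-label Potts model NP-hard. By Theorem 1, no three-label construction can do so with boundedly many junctions unless P $=$ NP. The proof below uses the extra label $d$ to negate by a deformation alone.

\medskip
\textit{Proof of Theorem 3:} Let $X$ be a connected cubic plane graph. We first construct two labelings of the sphere and then transfer them to a grid. We call the curves that separate different labels \emph{interfaces}.

\smallskip
\emph{Step 1: a drawing of $X$.} Draw a spanning tree of the dual of $X$. For each edge of $X$ that it misses, add a branch that crosses this edge and stops. The boundary of a thin neighborhood of the resulting tree is a simple closed curve that crosses each edge of $X$ twice. Number the crossings $1,\dots,M$ along the curve, where $M=2\mu$.

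Inside the curve, the edges of $X$ group the crossings into pairs. Outside it, the vertices group them into triples. Both partitions are non-crossing.

For each $i$, draw a rectangular \emph{arch} with legs at abscissas $\pm40i$ and top at height $40i+\frac32$. For each triple, extend its three left legs down to a horizontal bar at height $\frac32-40\ell$, where $\ell$ is its largest index minus its smallest. Join the right legs of each pair in the same way. A block nested inside another has a smaller $\ell$, so this is a plane drawing of $X$ on a grid of spacing $40$. Call it the \emph{skeleton}.

Take the points within $\ell_\infty$-distance $15$ of the skeleton, and cut this set vertically at the midpoint of each pair's bar. This gives one disk $\Delta_s$ for each vertex $s$ of $X$. On each cut, the point $\frac52$ above the bar is a \emph{port}. Its height is a multiple of $4$. Each $\Delta_s$ has three ports, and each edge $st$ corresponds to a port shared by $\Delta_s$ and $\Delta_t$. Of the two arches belonging to each edge, declare exactly one \emph{twisted}.

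\smallskip
\emph{Step 2: the labeling $u$.} In a rectangle of side $O(M)$ that contains everything with a margin of $40$, give the stripe $4i<y<4i+4$ the label $a_{i\bmod3}$. For the chair and the star, relabel each strip $4i<y<4i+1$ with $b$. Then give label $d$ to the \emph{island}
\[
[-40M-20,\,-20]\times[y_0-\tfrac14,\,y_0+\tfrac14],
\]
where $y_0=\frac12$ for the star and $y_0=\frac52$ otherwise. The island crosses all left legs and no right leg.

Close the rectangle into a cylinder by inserting a second rectangle between its right and left sides. In the second rectangle, shear the stripes vertically by one period, which is $12$. The stripes now form three helical bands, or six if $b$ is used. For the paw, close each rim of the cylinder with a disk in which the three bands run to the center. Otherwise close each rim with a disk labeled $b$.

The resulting labeling $u$ of the sphere has one region per label, and all its contacts lie in $H$. Inside each $\Delta_s$, its interfaces are horizontal segments ending on $\partial\Delta_s$.

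Call two points \emph{contrasting} if they do not both lie on interfaces, and have different labels whenever neither does. Any two points of the first rectangle whose heights differ by $6$ are contrasting. Indeed, their stripe indices differ by $1$ or $2$, their heights differ by $2$ modulo $4$, and the island is thin and has its horizontal sides at non-integer heights.

\smallskip
\emph{Step 3: two tripods in each disk.} Let $Y$ be a tripod, that is, three arcs joined at one end. We define embeddings $\sigma_0,\sigma_1:Y\to\Delta_s$. They agree on the three leaves, which they send to the ports, and they send all other points to the interior. They will satisfy:
\begin{quote}
$(\ast)$ For every non-leaf point $z\in Y$, the points $\sigma_0(z)$ and $\sigma_1(z)$ are contrasting.
\end{quote}
Starting at the branch point, let $\sigma_1$ follow the skeleton and let $\sigma_0$ follow the skeleton raised by $6$. Continue in this way over an untwisted arch.

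On a twisted arch with legs at $\pm w$ and top at height $\eta$, continue until $\sigma_1$ reaches the island at $(-w,y_0)$. Then proceed in three phases.
\begin{enumerate}
\item Move $\sigma_1$ inside the island to $(-w+1,y_0)$. Meanwhile move $\sigma_0$ up to height $\eta+6$, right to abscissa $w-10$, down to height $y_0-6$, and right to abscissa $w-5$.
\item Move both upward at equal speed, until $\sigma_1$ has height $\eta+6$ and $\sigma_0$ has height $\eta$.
\item Move both right to abscissa $w$. From here on, $\sigma_0$ follows the skeleton and $\sigma_1$ follows the raised skeleton.
\end{enumerate}
Each of the two routes is a simple curve in $\Delta_s$. In phase 1, $\sigma_1$ is interior to the island and $\sigma_0$ avoids the island. At all other times the heights differ by $6$. So $(\ast)$ holds throughout.

Finally, at horizontal distance $1$ from a port of height $y_*$, send both points straight to the port. The lower one starts at height $y_*-\frac52$ and stays inside the stripe just below the port. The upper one starts at height $y_*+\frac72$ and never meets the label of that stripe. This preserves $(\ast)$.

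Thus $\sigma_0$ reaches the port from above after an untwisted arch, and from below after a twisted arch.

\smallskip
\emph{Step 4: the labeling $v$.} Each of $\sigma_0(Y)$ and $\sigma_1(Y)$ cuts $\Delta_s$ into three disks. Define $\varphi_s$ to be the identity on $\partial\Delta_s$ and $\sigma_1\circ\sigma_0^{-1}$ on $\sigma_0(Y)$. Extend it over the three disks to a homeomorphism of $\Delta_s$. Put $v=u\circ\varphi_s$ on $\Delta_s$, and $v=u$ elsewhere.

For a binary vector $x$ on the vertices of $X$, let $g^x$ equal $v$ on the disks with $x_s=1$, and $u$ elsewhere. Then $g^x$ is $u$ composed with a homeomorphism of the sphere. \emph{Every $g^x$ therefore has one region per label, and all its contacts lie in $H$.}

We choose the extensions so that $u$ and $v$ have a small overlay. In each disk cut out by $\sigma_0(Y)$, the interfaces of $u$ are disjoint chords. So are those of $v$, and their endpoints and pairing do not depend on the extension. Identify the disk with a round disk in which the chords of $u$ are straight. Choose the extension so that the chords of $v$ are straight as well.

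Let $O$ be the plane graph formed by the interfaces of $u$ and $v$, with coinciding curves merged. It has polynomial size and can be computed from the cyclic orders of the chord endpoints. Its maximum degree is four. Both $u$ and $v$ are constant on each face. Call a face \emph{free} if $u\ne v$ on it, and \emph{fixed} otherwise. We need three properties.

(a) Each free face lies within one $\Delta_s$, since $u=v$ on $\partial\Delta_s$. Across an edge of a free face, only one of $u$ and $v$ changes. Indeed, by $(\ast)$ a chord common to both has its ends on $\partial\Delta_s$, so $u=v$ on both its sides.

(b) By $(\ast)$, the tripod $\sigma_0(Y)$ passes only through free faces, and consecutive ones share an edge. Call the union of these faces the \emph{core} of $s$.

(c) At a port, one interface of $u$ and one of $v$ enter $\Delta_s$. The two outer sectors are fixed, so the tripod arrives through a free wedge between these interfaces. The port of an edge $st$ therefore has degree four. Around it lie a fixed face above, a wedge of the core of $s$, a fixed face below, and a wedge of the core of $t$. On the untwisted side, $u$ gives the wedge the upper label and $v$ gives it the lower label. On the twisted side these are exchanged. Hence \emph{the two wedges have different labels in $g^x$ exactly when $x_s=x_t$.}

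\smallskip
\emph{Step 5: the grid energy.} Subdivide edges of $O$ and add temporary edges to make it simple and connected, keeping all degrees at most four. Take an orthogonal drawing with the same embedding and erase the temporary edges. Enclose the drawing in a box with a margin, and replace each unit square by a $4\times4$ \emph{block} of pixels. Each pixel $p$ inherits labels $u_p,v_p$ from its face, and is called free or fixed accordingly. The regions and contacts of every $g^x$ are preserved.

Allow pixel $p$ the labels $u_p$ and $v_p$, with one exception at each port. There we take the corner pixel of one of the two fixed blocks meeting at the port, call it a \emph{link}, and allow it both the upper and the lower label. A link is adjacent to one pixel of each wedge and to two fixed pixels of its own block.

By (a), identity \eqref{eq:couple} or its symmetric form applies to any two adjacent free pixels. Choose unary costs that cancel its linear terms. Also cancel the cost of each edge from a free pixel or link to a fixed pixel. Finally, add $2\xi_{p_s}$ at one pixel $p_s$ of each core. On labelings that use only allowed labels,
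\begin{equation}\label{eq:final}
E=C+\sum_{pq\ \mathrm{free}}J_{pq}|\xi_p-\xi_q|+\Lambda+2\sum_s\xi_{p_s}.
\end{equation}
Here $C$ is a known constant and $\Lambda$ is the Potts cost of the edges between links and wedges. We have $J_{pq}\ge\frac12$ everywhere and $J_{pq}=1$ inside a block.

Allowed labels have unary costs in $[-4,2]$. Give all other labels cost $7$. A pixel has at most four neighbors, so no minimizer uses a label of cost $7$. Adding $4$ to all unary costs gives the range stated in the theorem and changes only $C$.

\smallskip
\emph{Step 6: correctness.} Take a minimizer, and suppose that $\xi$ is not constant on the core of $s$. Then the $J$-terms of that core contribute at least $2$. Either some block is not constant and has at least two cut edges, or two adjacent constant blocks differ along four edges.

Apart from $J$-terms, only four terms of \eqref{eq:final} involve free pixels of $\Delta_s$. These are three link edges of weight $1$ and the term $2\xi_{p_s}$ of weight $2$. Each involves a single core pixel, and their total weight is $5$. Set all free pixels of $\Delta_s$ to the weighted majority state of these four terms. This raises their sum by at most $2$ and removes all $J$-terms of $\Delta_s$, so the energy does not increase. If the core is already constant, giving its state to all free pixels of $\Delta_s$ does not increase the energy either.

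So some minimizer equals some $g^x$ outside the links. Each link may then copy one of its two wedge neighbors, which is optimal. By (c), it costs $[x_s=x_t]$. Every $x$ is available, so \eqref{eq:mis} gives
\[
\min E=C+\mu-\iota(X).
\]

It remains to check the promise. A link that copies a neighbor creates no new region and no new kind of contact. It also disconnects nothing, because a block without its corners is connected and still reaches the middle of each of its sides. This minimizer is therefore an $H$-labeling with one region per label. $\square$

\medskip\noindent\textbf{Corollary.} \textit{Fix a connected graph $H$. Given a swap-regular energy on a plane graph, consider the task of finding a labeling at least as good as every $H$-labeling with at most $k$ regions.}
\begin{enumerate}
\item \textit{If $H$ is a path, a cycle or the claw, the task takes polynomial time for every fixed $k$.}
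\item \textit{Otherwise it is NP-hard for $k=5$.}
\item \textit{If $H$ is complete with at least four labels, it takes polynomial time for $k=3$ and is NP-hard for $k=4$.}
\end{enumerate}

\textit{Proof:} The first part follows from Theorems 1 and 2.

Any other connected $H$ contains a claw and a further edge that meets it. It therefore contains the paw, the chair or $K_{1,4}$ as a subgraph. Use the instances of Theorem 3 and give all other labels the largest unary cost. By the promise, any solution of the task is a global minimizer.

For the last part, a labeling with three regions uses at most three labels, so we apply Theorem 1 to every triple of labels. A complete graph on four labels contains the paw. $\square$

\section{Discussion and Conclusion}\label{sec:disc}

For swap-regular energies on planar graphs, a bound on the number of regions can replace the tiered constraint for paths, cycles and the claw. Unless P $=$ NP, it can do so for no other connected contact graph. With three labels, the difficulty lies entirely in the junctions: once their windings are known, a single cut finds all the shapes. With four labels, four interleaved regions already encode an NP-hard problem. Thus no polynomial-time method, move-making or otherwise, can be exact on all instances that have a minimizer with few regions, again unless P $=$ NP.

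The results have limits. Unlike tiered labeling, our algorithms need condition \eqref{eq:reg}. Their exponents grow with $j$ or $k$, and the exponent for the claw is large. We have not evaluated them experimentally. The instances of Theorem 3 have a minimizer with few regions, but they may have other minimizers with many.

The regions in those instances spiral around one another a number of times that grows with the input, which is unusual in images. We leave open whether every contact graph becomes tractable when both the number of regions and the amount of spiraling are bounded.

\end{document}
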